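# Nearest neighbor estimates of Kaniadakis entropy in high dimension: finite variance or the maximum entropy principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform density maximizes the Kaniadakis entropy on the cube $[0,1]^p$. We ask whether it also maximizes, asymptotically, the mean of the $k$-th nearest neighbor estimator, when the competing density may depend on the sample size and takes values in $[1/M,M]$. For fixed $k$, $|\alpha|<1$ and $M>1$, and all sufficiently large $p$, the answer is yes if and only if $k\le 2|\alpha|$. This is exactly when the limit law of a summand has infinite variance. The negative half holds for every dimension-independent function of the first $k$ neighbor volumes that has finite variance and satisfies mild integrability and nondegeneracy conditions.

**Keywords:** *Kaniadakis entropy, nearest neighbor, maximum entropy, variance, Bessel function.*

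## 1 INTRODUCTION

Nearest neighbor estimation of entropy began with Kozachenko and Leonenko [5]. In 2003, Singh et al. [14] used the $k$-th neighbor to damp the fluctuations caused by very short distances. Leonenko, Pronzato and Savani [8] treated the Rényi and Tsallis entropies, and Penrose and Yukich [11] corrected and extended the laws of large numbers for these estimators.

In 2022, Dănilă-Cernat [3] considered the Kaniadakis entropy

$$HK_\alpha(f)=-\int f\ln^K_\alpha f,\qquad \ln^K_\alpha v=\frac{v^\alpha-v^{-\alpha}}{2\alpha},\qquad |\alpha|<1,$$

where $\ln_0^K=\ln$. A bias-corrected estimator was used for goodness-of-fit testing by Çadırcı and Zografos [1] in 2026.

The introduction of [3] presents the Kozachenko–Leonenko estimator and then lists extremal properties of entropy, beginning with the maximality of the uniform density. Its theorems assume at least that $k>2|\alpha|$. We ask whether the estimator inherits this extremal property, and find that the same inequality decides the answer.

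Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]^p$. Let $R_{i,j,n}$ be the Euclidean distance from $X_i$ to its $j$-th neighbor, and let $\omega_p$ be the volume of the unit ball. We consider

$$G_n=\frac1n\sum_{i=1}^n\phi\big(n\omega_pR_{i,1,n}^p,\dots,n\omega_pR_{i,k,n}^p\big).$$

The *score* $\phi$ is a measurable function on $\{0<v_1<\dots<v_k\}$. It does not depend on $n$ or $p$, and it satisfies $\int|\phi|e^{-cv_k}dv<\infty$ for every $c>0$. The estimator $\widehat{GK}^{(n)}_\alpha$ of [3] and the corrected estimator of [1] (with $n$ in place of $n-1$) have the scores

$$\ln_\alpha^K\frac{v_k}{k}\qquad\text{and}\qquad\frac{\Gamma(k)}{2\alpha}\left[\frac{v_k^{\alpha}}{\Gamma(k+\alpha)}-\frac{v_k^{-\alpha}}{\Gamma(k-\alpha)}\right],\tag{1}$$

understood as limits when $\alpha=0$.

Let $Z=(Z_1,\dots,Z_k)$ be the first $k$ points of a unit Poisson process on $(0,\infty)$. Under uniform sampling, each summand of $G_n$ converges in law to $\phi(Z)$. We say that $\phi$ has *finite variance* if $E\phi(Z)^2<\infty$. For the scores (1), this means $k>2|\alpha|$.

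Let $\mathcal F_M$ be the set of densities on the cube with $1/M\le f\le M$. For a fixed $f\in\mathcal F_M$ and $\alpha\neq0$, Theorems 2.1 and 2.2 of [11] give

$$E_f\widehat{GK}^{(n)}_\alpha\longrightarrow\frac{k^{-\alpha}\Gamma(k+\alpha)\int f^{1-\alpha}-k^{\alpha}\Gamma(k-\alpha)\int f^{1+\alpha}}{2\alpha\Gamma(k)}.$$

(The limit formulas in [3] differ from this one, and we do not use them.) By Jensen's inequality, the limit is largest at $f=1$. Arguments of this kind give the tests of Ebner, Henze and Yukich [4] their consistency against fixed alternatives.

They give no information when the density is chosen after the sample size. That is the situation when the estimator is itself maximized in order to spread points uniformly, as in [13]. We therefore study the *excess*

$$D_p(\phi,M)=\lim_{n\to\infty}\Big[\sup_{f\in\mathcal F_M}E_fG_n-E_1G_n\Big]\ \ge 0,$$

where $E_1$ refers to the uniform density. The maximum entropy principle holds for the estimator on $\mathcal F_M$ when the excess is zero.

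**Main Theorem.** *Fix $k\ge1$, $|\alpha|<1$ and $M>1$, and let $\phi$ be either score in (1). For all sufficiently large $p$,*

$$D_p(\phi,M)=0\iff k\le2|\alpha|\iff E\phi(Z)^2=\infty .$$

In particular, the Shannon estimators of [5] and [14] violate the principle in high dimension, while the Kaniadakis estimators with $k=1$ and $|\alpha|\ge1/2$ satisfy it. We know of no published study of this excess.

Several ideas in the proofs come from elsewhere. That a Fourier component of the wrong sign destabilizes a uniform state is familiar in the theory of fluids [9]. A related dependence on the dimension appears in Robert and Vargas [12], who show that $\ln_+(1/|x|)$ is positive definite only for $p\le3$. Proposition 5.2 is a quantitative version, for convolution kernels, of the maximum diversity theorem of Leinster and Meckes [7].

Section 2 reduces the problem to Poisson processes. Section 3 treats general scores of finite variance. Section 4 contains the Bessel estimates, and Section 5 completes the proof of the Main Theorem. Section 6 gives a local result valid in every dimension and examines the lower bound on $f$.

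## 2 Reduction to periodic Poisson processes

Write $B(x,v)$ for the ball with center $x$ and **volume** $v$. Let $\mathcal L_M$ be the set of measurable functions $\lambda:\mathbb R^p\to[1/M,M]$ that are periodic under some lattice $a\mathbb Z^p$ and satisfy $\langle\lambda\rangle=1$. The brackets denote the mean over a period.

For a Poisson process of intensity $\lambda$, let $V_j(x)$ be the volume of the smallest ball about $x$ that contains $j$ points. With $\Lambda_x(v)=\int_{B(x,v)}\lambda$, the vector $(V_1(x),\dots,V_k(x))$ has density

$$e^{-\Lambda_x(v_k)}\prod_{j=1}^k\Lambda_x'(v_j).\tag{2}$$

Define $\mathcal P(\lambda)=\big\langle\lambda(x)\,E\phi(V_1(x),\dots,V_k(x))\big\rangle$.

**Proposition 2.1**

*The limit defining the excess exists, and $D_p(\phi,M)=\sup_{\lambda\in\mathcal L_M}\mathcal P(\lambda)-\mathcal P(1)$.*

**Proof**

Dilate the sample to $Q_n=[0,n^{1/p}]^p$. Put $g(y)=f(n^{-1/p}y)$ on $Q_n$ and $g=0$ elsewhere, and define $\Lambda_x$ from $g$. Given that the first point is $x$, its neighbor volumes have density

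$$\frac{(n-1)!}{(n-1-k)!\,n^k}\Big(1-\frac{\Lambda_x(v_k)}n\Big)^{n-1-k}\prod_{j=1}^k\Lambda_x'(v_j).\tag{3}$$

If $\Lambda_x'(v_k)>0$, the radius of $B(x,v_k)$ is at most the diameter of $Q_n$. The fraction of this ball lying in $Q_n$ is then bounded below by a positive constant depending only on $p$. Hence, for $n\ge2k+2$, both (2) and (3) are at most $M^ke^{-cv_k}$ with $c=c(p,M)>0$. The contribution of $\{v_k>v_0\}$ to either mean is therefore uniformly small for large $v_0$.

On $\{v_k\le v_0\}$, the density (3) equals (2) times $1+o(1)$, uniformly, provided that $g=\lambda$ on $B(x,v_0)$.

Given $f\in\mathcal F_M$, let $\lambda$ be the periodic extension of $g|_{Q_n}$. The proviso then fails only on a vanishing fraction of $Q_n$. Thus $E_fG_n-\mathcal P(\lambda)\to0$ uniformly in $f$.

Conversely, given $\lambda\in\mathcal L_M$, put $g=\lambda$ on the period cells contained in $Q_n$ and $g=1$ on the rest of $Q_n$. This defines $f_n\in\mathcal F_M$, and the same argument gives $E_{f_n}G_n\to\mathcal P(\lambda)$. ∎

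For a frequency $\xi\ne0$, let $b(v)$ and $s(v)$ be the averages of $\cos(\xi\cdot y)$ over $B(0,v)$ and over its boundary. Put

$$\nu=\frac p2,\qquad t=|\xi|\,\omega_p^{-1/p},\qquad\tau=tv^{1/p},\qquad\kappa=\Gamma(\nu+1)(2/t)^\nu .$$

The classical formulas for these averages become

$$b(v)=\kappa v^{-1/2}J_\nu(\tau),\qquad s(v)=(vb(v))'=\kappa v^{-1/2}\,\frac{\tau}{p}\,J_{\nu-1}(\tau).\tag{4}$$

## 3 The excess of scores with finite variance

Call $\phi$ *nondegenerate* if $E[\phi(Z)(k-Z_k)]\ne0$. This expectation is the derivative of $E\phi(Z/\rho)$ at $\rho=1$, so the condition says that the score responds to a change in the local density. It holds for every strictly increasing score depending only on $v_k$, and hence for (1).

For a bounded function $g$, put

$$Y_g=\sum_{j=1}^kg(Z_j)-\int_0^{Z_k}g(v)\,dv .$$

**Proposition 3.1**

*Let $\phi$ be nondegenerate with finite variance. There is a nonzero real function $w\in L^1\cap L^2(0,\infty)$, depending only on $\phi$, such that for every $\xi\neq0$ along a coordinate axis,*

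$$\mathcal P\big(1+\varepsilon\cos(\xi\cdot x)\big)=\mathcal P(1)+\frac{\varepsilon^2}2(L+R)+O(\varepsilon^3),$$

*where*

$$L=\int_0^\infty w(v)s(v)\,dv,\qquad R=\frac12E\Big[\phi(Z)\Big(Y_s^2-\sum_{j=1}^ks(Z_j)^2\Big)\Big].$$

**Proof**

With $u=\cos(\xi\cdot x)$ we have $\Lambda_x'(v)=1+\varepsilon us(v)$. By (2), the left side equals

$$E\Big[\phi(Z)\Big\langle(1+\varepsilon u)\prod_{j=1}^k\big(1+\varepsilon us(Z_j)\big)\exp\Big(-\varepsilon u\int_0^{Z_k}s\Big)\Big\rangle\Big].$$

We may expand in $\varepsilon$, because $|s|\le1$ and $E|\phi(Z)|e^{Z_k/2}<\infty$. Since $\langle u\rangle=0$ and $\langle u^2\rangle=1/2$, we obtain the stated formula with $L=E[\phi(Z)Y_s]$.

The isometry for compensated Poisson integrals gives $EY_g^2=\int g(v)^2P(Z_k>v)\,dv$. By the Riesz representation theorem, $E[\phi(Z)Y_g]=\int wg$ for a function $w$ with

$$\int_0^\infty\frac{w(v)^2}{P(Z_k>v)}\,dv\le E\phi(Z)^2 .$$

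Thus $w\in L^2$, and $w\in L^1$ by the Cauchy–Schwarz inequality. Taking $g=1$ shows that $\int w\ne0$. ∎

**Proposition 3.2**

*Let $w\in L^1\cap L^2(0,\infty)$ be real and nonzero, and let $L=\int ws$. There are $\eta>0$ and a compact interval $I\subset(1,\infty)$ with the following property. For every sufficiently large $p$, each of the inequalities*

$$L\ge\eta\kappa/\sqrt p,\qquad L\le-\eta\kappa/\sqrt p$$

*holds at some $t\in(\nu-1)I$.*

**Proof**

Put $\mu=\nu-1$, and let $F_p(z)$ be the value of $\sqrt p\,L/\kappa$ at $t=\mu z$. As a function of $\xi$, $L$ is the Fourier transform of $y\mapsto w(\omega_p|y|^p)$. In the radial variable $t$, the measure $(2\pi)^{-p}d\xi$ becomes $p\kappa^{-2}dt/t$. Plancherel's theorem therefore gives, for every $p>2$,

$$\int_0^\infty F_p(z)^2\,\frac{dz}z=\int_0^\infty w^2 .\tag{5}$$

Let $\theta(z)=\sqrt{z^2-1}-\arccos(1/z)$. Debye's formula [10, §§10.19–10.20] states that, uniformly on compact subsets of $(1,\infty)$,

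$$J_\mu(\mu z)=\sqrt{\frac{2}{\pi\mu}}\,(z^2-1)^{-1/4}\Big[\cos\Big(\mu\theta(z)-\frac\pi4\Big)+O(\mu^{-1})\Big].$$

Also, locally uniformly in $z>1$ and $v>0$,

$$\mu\theta(zv^{1/p})=\mu\theta(z)+\tfrac12\sqrt{z^2-1}\,\ln v+o(1).$$

Suppose first that $w$ has compact support in $(0,\infty)$. By (4), for every compact interval $I\subset(1,\infty)$,

$$F_p-\operatorname{Re}\big(e^{i\mu\theta}a_w\big)\to0\quad\text{in }L^2(I),\tag{6}$$

where

$$a_w(z)=\frac{ze^{-i\pi/4}}{\sqrt\pi\,(z^2-1)^{1/4}}\;\widetilde w\Big(\tfrac12\sqrt{z^2-1}\Big),\qquad\widetilde w(\sigma)=\int_0^\infty w(v)v^{-1/2+i\sigma}dv .$$

By (5), the maps $w\mapsto F_p$ from $L^2(0,\infty)$ to $L^2(I)$ are bounded uniformly in $p$. The map $w\mapsto a_w$ extends to a bounded map between the same spaces, by the Plancherel theorem for the Mellin transform. Hence (6) holds for our $w$ by approximation.

Since $w$ is real and nonzero, $\widetilde w$ does not vanish almost everywhere on $(0,\infty)$. Choose $I$ with $\int_I|a_w|>0$. As $\theta'>0$, the Riemann–Lebesgue lemma and the inequality $|\cos|\ge\cos^2$ give

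$$\int_IF_p\to0,\qquad\liminf_{p\to\infty}\int_I|F_p|\ge\frac12\int_I|a_w|>0 .$$

The integrals over $I$ of both the positive and the negative part of $F_p$ therefore stay bounded away from zero. This proves the claim. ∎

**Theorem 3.3**

*Let $\phi$ be any nondegenerate score of finite variance. There is $p_0(\phi)$ such that $D_p(\phi,M)>0$ and $D_p(-\phi,M)>0$ for all $p\ge p_0(\phi)$ and all $M>1$.*

**Proof**

Take $t\in(\nu-1)I$ as in Proposition 3.2. By Stirling's formula,

$$\kappa\le\Gamma(\nu+1)\Big(\frac2{\nu-1}\Big)^\nu=O\big(\sqrt p\,(2/e)^{p/2}\big).$$

Using (4), $|J_{\nu-1}|\le1$ and $|s|\le1$, we get

$$|s(v)|\le\min\big(1,C\kappa v^{1/p-1/2}\big)\le C\kappa^{3/4}(1+v^{-3/8}),$$

with constants independent of $p$. Consequently $|\int_0^{Z_k}s|\le C\kappa^{3/4}(1+Z_k)$.

When $Y_s^2-\sum_js(Z_j)^2$ is expanded, the squares $s(Z_j)^2$ cancel. The density of $Z$ is $e^{-v_k}$, and $v^{-3/4}$ is integrable at zero. Each remaining term therefore has $L^2$ norm $O(\kappa^{3/2})$, and

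$$|R|\le C\kappa^{3/2}=o(\kappa/\sqrt p).$$

By Proposition 3.2, $L+R$ takes both signs once $p$ is large. Choose $\varepsilon$ small in Proposition 3.1 and apply Proposition 2.1. ∎

The uniform density is thus a saddle point. Increasing $k$, truncating the score, or combining several neighbors with fixed weights does not change this in high dimension, as long as the score remains nondegenerate with finite variance.

## 4 A majorant for the Fourier transform of a ball

Let $j_0=0$, and let $j_1<j_2<\cdots$ be the positive zeros of $J_\nu$. We use three published facts.

* For $\nu>-1$, the areas $\int_{j_m}^{j_{m+1}}|J_\nu|$, $m\ge0$, decrease, and $\int_0^\tau J_\nu>0$ for all $\tau>0$ (Cooke [2]).
* For $\nu>0$, we have $\sup_{\tau>0}|J_\nu(\tau)|\le0.675\,\nu^{-1/3}$ (Landau [6]).
* As $\nu\to\infty$, we have $j_m=\nu+(c_m+o(1))\nu^{1/3}$, with $c_2=3.244\ldots$ and $c_3=4.381\ldots$ [10, §10.21].

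Define

$$\beta(v)=\frac1{2\sqrt v}\int_0^vu^{-1/2}b(u)\,du .$$

**Proposition 4.1**

*For every frequency $\xi\neq 0$, the following hold.*

1. *In every dimension, $|b|\le\beta\le1$ and $\beta>0$. The function $\beta(v)$ is nonincreasing and $v\beta(v)$ is nondecreasing.*
2. *If $p$ exceeds an absolute constant, then $b\ge-4\nu^{-1/3}\beta$.*
3. *If $p\ge2$, then $|b(v)-b(u)|\le\frac2{p-1}|\ln(v/u)|$.*

**Proof**

By (4), $\beta(v)=\kappa v^{-1/2}a(\tau)$, where $a(\tau)=\nu\int_0^\tau J_\nu(x)\,dx/x$. The Bessel recurrences give

$$a(\tau)-J_\nu(\tau)=\int_0^\tau J_{\nu+1},\qquad a(\tau)+J_\nu(\tau)=\int_0^\tau J_{\nu-1}.$$

Both integrals are positive by Cooke's theorem, so $|b|<\beta$. Clearly $\beta\le1$. The monotonicity statements follow from $v\beta'=(b-\beta)/2$ and $(v\beta)'=(b+\beta)/2$.

For part 2, only $\tau\ge j_1$ matters. By Cooke's theorem, the arches of $J_\nu(x)/x$ also have decreasing areas. Since $a(\infty)=1$, we get $a(j_3)\ge1$. For $\tau\ge j_1$ and large $\nu$, it follows that

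$$a(\tau)\ge a(j_2)\ge1-\nu\int_{j_2}^{j_3}|J_\nu(x)|\frac{dx}x\ge1-0.675\cdot1.14>\frac15 .$$

Thus $|J_\nu(\tau)|\le4\nu^{-1/3}a(\tau)$ in this range.

For part 3, let $X$ be the first coordinate of a uniform point on the unit sphere, so that $EX^2=1/p$. The first coordinate of a uniform point in the unit ball has density $\frac p{p-1}(1-x^2)$ with respect to the law of $X$. Hence

$$|vb'(v)|=|s(v)-b(v)|\le\frac{E|pX^2-1|}{p-1}\le\frac2{p-1}.\qquad∎$$

## 5 The maximum principle for $k\le2|\alpha|$

Since $|\alpha|<1$, the condition $k\le2|\alpha|$ means that $k=1$ and $|\alpha|\ge1/2$. The scores (1) are even in $\alpha$, so in this case both have the form

$$\phi(v)=A_+v^\alpha-A_-v^{-\alpha},\qquad A_+\ge0,\quad A_->0,\quad\tfrac12\le\alpha<1.\tag{7}$$

Up to an additive constant, the case $A_+=0$ includes the Tsallis estimator of order $1+\alpha$ from [8].

Put $\ell(v)=v\phi'(v)$. In this section we multiply $\phi$ by a positive constant so that $\int_0^\infty\ell(v)e^{-v}dv=1$. The constants $c,C>0$ depend only on $\phi$.

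For a periodic function $g$, let $g_v(x)$ be its average over $B(x,v)$, and put

$$Kg=\int_0^\infty\ell(v)e^{-v}g_v\,dv .$$

The operator $K$ is convolution with an even probability density. Its Fourier multiplier is $\widehat K=\int\ell(v)e^{-v}b(v)\,dv\le1$.

**Proposition 5.1**

*For $p\ge C$ and every frequency, $\widehat K>0$ and*

$$\big(b(v)-\widehat K\big)^2\le\frac Cp\,(1+|\ln v|)\Big(1+\frac1v\Big)\widehat K .\tag{8}$$

**Proof**

The zero frequency is trivial. Otherwise, let $m(v)=v^{1/2-\alpha}e^{-v}$. Because $\alpha\ge1/2$, we have $-m'\ge m$. Since $v^{-1/2}b=(2\sqrt v\,\beta)'$, integration by parts gives

$$\int_0^\infty v^{-\alpha}e^{-v}b\,dv=2\int_0^\infty(-m')\sqrt v\,\beta\,dv\ge2\beta(1)\int_0^1v^{1-\alpha}e^{-v}dv .$$

The boundary terms vanish because $\alpha<1$.

By Proposition 4.1(1), $\beta(v)\le(1+1/v)\beta(1)$. Part 2 then gives

$$\int_0^\infty v^\alpha e^{-v}b\,dv\ge-Cp^{-1/3}\beta(1).$$

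So $\widehat K\ge c\beta(1)>0$ for $p\ge C$, and therefore $|b(v)-\widehat K|\le C(1+1/v)\widehat K$.

Since $\widehat K$ is an average of values of $b$, part 3 gives $|b(v)-\widehat K|\le Cp^{-1}(1+|\ln v|)$. The product of these two bounds is (8). ∎

For such $p$, the formula $\|g\|_K^2=\langle gKg\rangle$ defines a norm, and $\|g\|_K^2\le\langle g^2\rangle$. For $\lambda\in\mathcal L_M$, put

$$U=K\lambda,\qquad\mathcal E=\|\lambda-1\|_K^2,\qquad\gamma=\langle\lambda/U\rangle,\qquad\chi=\big\langle\lambda(1/U-1)^2\big\rangle .$$

**Proposition 5.2**

*For $p\ge C$, we have $\gamma\le1$ and $\mathcal E\le2(1-\gamma)+2M\chi$.*

**Proof**

Let $g=\lambda/U$. The symmetry of $K$ and the inequality $2/(U(x)U(y))\le U(x)^{-2}+U(y)^{-2}$ give

$$\gamma^2+\|g-\gamma\|_K^2=\langle gKg\rangle\le\langle\lambda U^{-2}K\lambda\rangle=\gamma .$$

Hence $\gamma\le1$ and $\|g-\gamma\|_K^2\le1-\gamma$.

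The function $(\lambda-1)-(g-\gamma)$ is $\lambda(1-1/U)$ minus its mean, so its mean square is at most $M\chi$. The triangle inequality finishes the proof. ∎

**Theorem 5.3**

*Let $k=1$ and let $\phi$ have the form (7). If $M\ge1$ and $p\ge CM^{16}$, then every $\lambda\in\mathcal L_M$ satisfies*

$$\mathcal P(\lambda)\le\mathcal P(1)-cM^{-4}\|\lambda-1\|_K^2 .$$

*In particular, $\lambda=1$ is the only maximizer in $\mathcal L_M$ up to null sets, and $D_p(\phi,M)=0$.*

**Proof**

We first replace every ball average $\lambda_v$ by $U$. Put

$$\psi(z)=E\phi(zZ_1)=A_+\Gamma(1+\alpha)z^\alpha-A_-\Gamma(1-\alpha)z^{-\alpha}.$$

Then $\psi(1)=\mathcal P(1)$, $\psi'(1)=1$, and $\psi''\le-cM^{-3}$ on $[1/M,M]$. Taylor's formula and Proposition 5.2 give

$$\langle\lambda\psi(1/U)\rangle\le\mathcal P(1)-(1-\gamma)-cM^{-3}\chi\le\mathcal P(1)-cM^{-4}\mathcal E.\tag{9}$$

It remains to bound the error of this replacement. Since $P(V_1(x)>v)=e^{-v\lambda_v(x)}$, the error is

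$$\mathcal R=\mathcal P(\lambda)-\langle\lambda\psi(1/U)\rangle=\int_0^\infty\phi'(v)\big\langle\lambda\,(e^{-v\lambda_v}-e^{-vU})\big\rangle\,dv .$$

Put $d_v=\lambda_v-U$. Both $\lambda_v$ and $U$ are at least $1/M$, so

$$e^{-v\lambda_v}-e^{-vU}\le-ve^{-vU}d_v+\tfrac12v^2e^{-v/M}d_v^2\le-ve^{-v}d_v+v^2e^{-v/M}\big(|U-1||d_v|+d_v^2\big).$$

The first term on the right contributes nothing, because $\int\ell(v)e^{-v}d_v\,dv=0$ at every point by the definition of $U$. By Parseval's identity and Proposition 5.1,

$$\langle(U-1)^2\rangle\le\mathcal E,\qquad\langle d_v^2\rangle\le\frac Cp(1+|\ln v|)\Big(1+\frac1v\Big)\mathcal E .$$

Using $\lambda\le M$ and the Cauchy–Schwarz inequality, we obtain

$$\mathcal R\le\frac{CM\mathcal E}{\sqrt p}\int_0^\infty\ell(v)(1+v)(1+|\ln v|)e^{-v/M}dv\le\frac{CM^4\mathcal E}{\sqrt p}.$$

For $p\ge CM^{16}$, this is at most half of the deficit in (9). Proposition 2.1 then gives $D_p(\phi,M)=0$. ∎

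**Proof of the Main Theorem**

If $k>2|\alpha|$, the scores (1) are nondegenerate with finite variance, and Theorem 3.3 applies. Otherwise they have infinite variance and are of the form (7), and Theorem 5.3 applies. ∎

## 6 Small dimensions and the lower bound on the density

For the estimator of [3], the restriction on the dimension can be removed in a neighborhood of the uniform density.

**Theorem 6.1**

*Let $k=1$, $1/2\le|\alpha|<1$ and $\phi=\ln_\alpha^K$. There is $M_\alpha>1$ such that $D_p(\phi,M_\alpha)=0$ for every $p\ge1$.*

**Proof**

Take $\alpha\ge1/2$. Here $\ell(v)=v\phi'(v)=\cosh(\alpha\ln v)$. Let $\lambda=1+h$ with $\langle h\rangle=0$ and $|h|\le\delta<1/2$. Then

$$e^{-v\lambda_v}-e^{-v}\le-ve^{-v}h_v+\tfrac12v^2e^{-(1-\delta)v}h_v^2 .$$

Multiply by $\lambda\phi'$ and integrate. Parseval's identity gives $\mathcal P(\lambda)-\mathcal P(1)\le-\frac12\sum_{\xi\ne0}|\widehat h(\xi)|^2T(\xi)$, where

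$$T=\int_0^\infty\ell e^{-v}\big[2b-(1+\delta)e^{\delta v}vb^2\big]dv .$$

It suffices to show that $T\ge0$ for some $\delta$ depending only on $\alpha$.

Put $N(v)=v\beta(v)$, so that $vb^2\le N$. Integrating by parts as in Proposition 5.1, now with $m=\ell\sqrt v\,e^{-v}$, we get

$$T\ge\int_0^\infty He^{-v}N\,dv-\int_0^\infty\ell e^{-v}\big[(1+\delta)e^{\delta v}-1\big]N\,dv,\tag{10}$$

where

$$H(v)=\ell(v)\Big[3-\frac{2+4\alpha\tanh(\alpha\ln v)}v\Big].$$

For $v=e^{-x}\le1$, we have $H=3\cosh\alpha x+e^x(4\alpha\sinh\alpha x-2\cosh\alpha x)$. Differentiation shows that this is nondecreasing in $\alpha$ for $\alpha\ge1/2$. For $v>1$, the bracket defining $H$ is at least $3-(2+4\ln v)/v\ge3-4e^{-1/2}>0$. Thus $H\ge H_0$, where

$$H_0(v)=\frac{3v-1}{2\sqrt v}\quad(v\le1),\qquad H_0(v)=3-4e^{-1/2}\quad(v>1).$$

A direct computation gives

$$\int_0^\infty H_0e^{-v}dv=\frac12\int_0^1e^{-x^2}dx+\frac{3/2-4e^{-1/2}}e>0.373-0.341>0.03 .$$

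The function $H_0$ changes sign only at $1/3$, from negative to positive, and $N$ is nondecreasing. The first integral in (10) is therefore at least $0.03\,N(1/3)$.

By Proposition 4.1(1), $N(v)\le\max(1,3v)N(1/3)$. The second integral is therefore at most $N(1/3)$ times a quantity that depends only on $\alpha$ and $\delta$ and tends to zero with $\delta$. Choose $\delta$ so that $T\ge0$, and take $M_\alpha=1+\delta$. ∎

Our last result indicates why a lower bound on $f$ is imposed. Let $\Delta_p$ be the optimal density of sphere packings in $\mathbb R^p$.

**Proposition 6.2**

*Let $k=1$ and $\phi=\ln^K_\alpha$. Suppose that there are values $\alpha<1$ arbitrarily close to $1$ for which, in all large dimensions,*

$$\lim_{n\to\infty}\Big[\sup_{0\le f\le3}E_fG_n-E_1G_n\Big]=0,$$

*the supremum being over densities on the cube. Then $\Delta_p=2^{-p+o(p)}$.*

**Proof**

Put $K_p=2^p\Delta_p\ge1$. Fix $\delta\in(0,1/4)$ and put $q=\delta^p$. Pack $\lceil2nq\rceil$ balls of a common diameter $d$ in the right half of the cube, with total volume tending to $\Delta_p/2$. Then $n\omega_pd^p\to K_p/(4q)$.

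Spread mass $q$ uniformly over the concentric balls of radius $\delta d$, and spread the remaining mass uniformly over the left half. The density on the small balls tends to $2/K_p$, so $f\le3$ for large $n$. Hence $V=n\omega_pR_{1,1,n}^p$ satisfies $P(V\le v)\le3v$, and $EV^{-\alpha}\le C_\alpha$.

With probability at least $q/2-o(1)$, the point $X_1$ is alone in a small ball at distance at least $d$ from the left half. In that case $R_{1,1,n}\ge(1-2\delta)d$. The hypothesis therefore forces

$$q^{1-\alpha}(1-2\delta)^{\alpha p}K_p^\alpha\le C_\alpha .$$

It follows that $\limsup K_p^{1/p}\le\delta^{-(1-\alpha)/\alpha}/(1-2\delta)$. Let $\alpha\to1$ and then $\delta\to0$. ∎

Removing the lower bound from Theorem 5.3 would thus determine the exponent in the sphere packing problem. It would also contradict the conjectural lower bound of Torquato and Stillinger [15].

## 7 Conclusions

On densities between fixed bounds $1/M$ and $M$, and in all sufficiently high dimensions, the nearest neighbor estimators (1) satisfy the maximum entropy principle exactly when $k\le2|\alpha|$. The obstruction in the other cases is finite variance itself, since it applies to every nondegenerate, dimension-independent score. For the estimator of [3] with $k\le2|\alpha|$, the principle also holds in every dimension, in a neighborhood of the uniform density whose size does not depend on the dimension.

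The second-order gain found in Section 3 is exponentially small in $p$. We have not determined the true size of the excess, or the smallest dimension in which it is positive.
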